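# What a B-plot can certify when the parameters are estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-plot of Ducharme & Ledwina shows where a fitted model departs from the data. Its acceptance regions are computed under the model, which is false whenever a diagnosis is needed. We determine what the plot can establish with error probability at most $\alpha$ when the model may be wrong. For the Gaussian model fitted by maximum likelihood, half of the signs survive. A bar showing too little mass in a tail can be certified at no asymptotic cost, while a bar showing too much cannot be certified by any method. Under a bound on the kurtosis, or its analogue in an exponential family, we find the smallest asymptotic height of valid simultaneous regions, and attain it by a procedure valid for every sample size. Finally, in location-scale models the original regions prove to be valid in finite samples, under every continuous distribution, for statements about the bends of the Q-Q curve.

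## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from an unknown cumulative distribution function (CDF) $F(\cdot)$, and a parametric model $F_0(\cdot\,;\beta)$ fitted to them. When a goodness-of-fit test rejects the model, the next model has to be built from some account of what went wrong. Such an account consists of assertions like "the right tail is too heavy". These assertions may be false, and their error probability should be controlled like that of the test.

Ducharme & Ledwina (2022) base the account on the *comparison curve* (CC), a standardized difference between the fitted and the true CDF. They draw its empirical version as bars, in the *B-plot*, and flag the bars that leave acceptance regions simulated under the model. They present the reading of flagged bars as a heuristic, and ask in what sense it is reliable. The difficulty is that the regions are calibrated under the model, whereas a diagnosis is wanted only when the model is false. Envelopes for Q-Q plots with estimated parameters (Aldor-Noiman et al., 2013; Weine, McPeek & Abney, 2023) raise the same question.

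When $\beta$ is known, a confidence band for $F$ settles the matter; see Goldman & Kaplan (2018). Much less is available when $\beta$ is estimated. Henze & Klar (1996), Henze (1997) and Klar (2000) showed that the components of smooth tests can point to the wrong defect, and repaired them by rescaling. The resulting guarantee is asymptotic and holds for each $F$ separately. For more recent ways of locating misfit, see Algeri (2021) and Ebrahim, El-Kotory & Hussein (2026).

A guarantee for all $F$ at a given $n$ meets the obstacle found by Bahadur & Savage (1956): mass too small to appear in the sample can move a moment anywhere. Donoho (1988) showed that semicontinuous functionals still admit one-sided bounds. Romano & Wolf (2000) gave intervals for a bounded mean that are valid for every $n$ and asymptotically as short as the normal ones. Derumigny, Girard & Guyonvarch (2025), Ramdas & Martinez-Taboada (2026) and Zhu & Duchi (2026) obtain results of this kind under a bound on a moment of order above two, or on one end of the support. For what a second moment alone allows, see Catoni (2012) and Hammouda, Minsker & Ndaoud (2026). A bar differs from a mean in two ways. It evaluates an unknown and possibly rough CDF at a point that depends on moments, and it is read together with many other bars.

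In the present work, we determine which readings of a B-plot can be certified, and at what price. We first consider the Gaussian model and assume only a finite variance. Half of the signs then cost nothing asymptotically, and the other half cannot be certified at all. We next impose a moment bound and treat general exponential families. There we find the exact asymptotic height that valid acceptance regions must have. It exceeds the normal critical value in general, by an amount due to outliers that were not observed. Lastly, we show that the original regions need no correction for statements that do not refer to the fitted parameter. The proofs are in the appendix.

Three of our tools are borrowed. The contamination argument is that of Bahadur & Savage (1956). Calibration by the worst case over a preliminary confidence set comes from Berger & Boos (1994) and Romano & Wolf (2000). Coupling the data with a null sample is used in the same spirit by Dümbgen & Walther (2008), for the monotonicity of a density or a failure rate.

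## 2. The case of a Gaussian model with no moment bound

### 2.1. Comparison curve and honest heights

We set up the notation for a general model. The data lie in an open interval $\mathcal X=(x_-,x_+)$, and $t:\mathcal X\to\mathbb R^k$ is continuous. The model is indexed by the mean $\beta$ of $t(X)$, which ranges over an open set $\mathcal B$. It is fitted by $\tilde\beta=n^{-1}\sum_i t(X_i)$. In an exponential family with sufficient statistic $t$, this is maximum likelihood.

Write $\xi_p(\beta)=F_0^{-1}(p;\beta)$ and $\beta(G)=\int t\,dG$, and let $\hat F_n$ be the empirical CDF. For a positive continuous weight $r_p$, put

$$
\mathrm{CC}(p;G)=\frac{p-G(\xi_p(\beta(G)))}{r_p},\qquad 
\widehat{\mathrm{CC}}(p)=\frac{p-\hat F_n(\xi_p(\tilde\beta))}{r_p}.
$$

The bars are the values $n^{1/2}\widehat{\mathrm{CC}}(p)$. In the Gaussian model, $t(x)=(x,x^2)'$ and $\xi_p=\mu+\sigma z_p$, with $z_p=\Phi^{-1}(p)$. There we take $r_p^2=p(1-p)-\varphi^2(z_p)(1+z_p^2/2)$, the null variance of Durbin (1973).

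Fix $\alpha\in(0,1/2)$ and compact sets $\mathcal I_+,\mathcal I_-\subset(0,1)$, whose union $\mathcal I$ is not empty. These hold the bars to be examined for a positive and a negative sign, respectively. They may be grids or whole intervals. Set

$$
T(y)=\max\Big\{\sup_{p\in\mathcal I_+}y(p),\ \sup_{p\in\mathcal I_-}(-y(p))\Big\},\qquad 
\mathcal D_n(G)=n^{1/2}\{\widehat{\mathrm{CC}}(\cdot)-\mathrm{CC}(\cdot\,;G)\}.
$$

A *height* is a statistic $\hat c\in[0,\infty]$, infinite when $\tilde\beta\notin\mathcal B$. It is *honest* over a class $\mathcal F$ of continuous laws if

$$
\mathrm{pr}_G\{T(\mathcal D_n(G))>\hat c\}\le\alpha\quad\text{for every }G\in\mathcal F. \tag{2.1}
$$

An honest height gives simultaneous confidence bounds for the comparison curve. In particular, with probability at least $1-\alpha$, all bars above $\hat c$ in $\mathcal I_+$ and all bars below $-\hat c$ in $\mathcal I_-$ have the correct sign.

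Honesty is required over the whole class, but the size of a height will be assessed at well-behaved laws. Call a continuous law $F$ *regular* if $\beta(F)\in\mathcal B$, if $\int|t|^{2+\delta}dF<\infty$ for some $\delta>0$, and if $F$ has a positive continuous density $f$ near the points $\xi_p=\xi_p(\beta(F))$, $p\in\mathcal I$. Define

$$
\psi_p(x)=I(x\le\xi_p)-F(\xi_p)+f(\xi_p)\,\nabla\xi_p'\,\{t(x)-\beta(F)\},
$$

where the gradient is taken in $\beta$. Let $\mathbb G$ be the centred Gaussian process on $\mathcal I$ with covariance $\int\psi_p\psi_q\,dF/(r_pr_q)$. It is the limit of $\mathcal D_n(F)$ under $F$. The classical critical value is

$$
c_0(F)=\inf\{c:\mathrm{pr}(T(\mathbb G)>c)\le\alpha\}.
$$

For Gaussian $F$ and a fixed grid, this is the limit of the Monte Carlo bounds of Ducharme & Ledwina (2022). For one bar and $\alpha=0.05$ it is then $1.645$.

### 2.2. A calibration valid for every sample size

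Let $d(G,H)=\sup_I|G(I)^{1/2}-H(I)^{1/2}|$, the supremum being over all intervals. Put

$$
\delta_n=\frac{\log n}{n^{1/2}},\qquad M_n=\frac{n^{1/2}}{(\log n)^2},\qquad 
\gamma_n=2(n+1)^2e^{-(\log n-\sqrt2)^2}.
$$

Let $E_n$ be the event that $\tilde\beta\in\mathcal B$ and $\max_i|t(X_i)|\le M_n$. If $\gamma_n\ge\alpha$ or $E_n$ fails, set $\hat c_n=\infty$. Otherwise set

$$
\begin{aligned}
c_n(G)&=\inf\{c\ge0:\mathrm{pr}_G(E_n,\ T(\mathcal D_n(G))>c)\le\alpha-\gamma_n\},\\
\hat c_n&=\sup\{c_n(G):G\in\mathcal F,\ d(\hat F_n,G)<\delta_n\},
\end{aligned}\tag{2.2}
$$

with $\sup\emptyset=0$. This is measurable, since $d(\hat F_n,G)$ is continuous in the sample for each continuous $G$.

An error under $G$ requires either $d(\hat F_n,G)\ge\delta_n$, or $E_n$ together with $T(\mathcal D_n(G))>c_n(G)$. The first event has probability at most $\gamma_n$, by Lemma 1 in the appendix. The second has probability at most $\alpha-\gamma_n$. Hence $\hat c_n$ is honest over $\mathcal F$ for every $n$, and it remains to find out how large it is.

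### 2.3. Inward and outward signs

Let the model be Gaussian, and let $\mathcal F_\infty$ consist of all continuous laws with finite variance. The signs

$$
\mathrm{CC}(p)>0\ \text{ for }p<1/2,\qquad \mathrm{CC}(p)<0\ \text{ for }p>1/2
$$

say that $F$ has less mass beyond the fitted quantile than the model prescribes. We call them *inward*. The opposite signs, and both signs at $p=1/2$, are *outward*. The next result is proved in Appendix A.2.

**Theorem 1.** *Let the model be Gaussian.*

*(i) Fix $n$ and an outward sign. Suppose a rule, randomized or not, asserts this sign with probability at most $\alpha$ under every $G\in\mathcal F_\infty$ for which it is false. Then it does so with probability at most $\alpha$ under every $F\in\mathcal F_\infty$.*

*(ii) There is a rule whose probability of asserting any false sign is at most $\alpha$, for every $n$ and every $G\in\mathcal F_\infty$, and which under every $F\in\mathcal F_\infty$ asserts each true inward sign with probability tending to one.*

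*(iii) Let $\mathcal I_+\subset(0,1/2)$, $\mathcal I_-\subset(1/2,1)$ and $\mathcal F=\mathcal F_\infty$. Then $\hat c_n$ is honest for every $n$, and $\hat c_n\to c_0(F)$ in probability under every regular $F$.*

Thus a B-plot can prove that a tail is thinner than that of the fitted Gaussian, but never that it is fatter. The reason is that an unobserved outlier may inflate $\sigma$ and push the fitted quantiles outward, but cannot pull them in. The proof of (i) only adds a small normal component to $F$. It therefore also applies within the laws with bounded density and finite fourth moment, and within the finite normal mixtures.

**Remark 1.** Other models can fare worse. Take the gamma model, and the class of continuous laws on $(0,\infty)$ under which $X$ and $\log X$ are integrable. Then the conclusion of (i) holds for both signs of every bar with $p\ge1/e$.

## 3. General models under a moment bound

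### 3.1. Assumptions

To recover the outward signs, the unobserved tail must be limited. Let $\|\cdot\|_\beta$ be a Euclidean norm on $\mathbb R^k$ that depends continuously on $\beta$, and put

$$
\tau(G)=\int\|t-\beta(G)\|^2_{\beta(G)}\,dG.
$$

For $K<\infty$, let $\mathcal F_K$ consist of the continuous laws with $\beta(G)\in\mathcal B$ and $\tau(G)\le K$. We assume the following.

- **(A1)** The quantile $\xi_p(\beta)$ and its gradient in $\beta$ are jointly continuous in $(p,\beta)$.
- **(A2)** Near each end point $x_\pm$, either $t$ is bounded, or $|t|$ tends monotonically to infinity and $t/|t|$ has a limit $e_\pm$.
- **(A3)** If $b_n\to b\in\mathcal B$ and $\|\beta_n-b_n\|_{\beta_n}\to0$, then $\beta_n\to b$.

The Gaussian, lognormal, exponential, gamma and beta families satisfy (A1) and (A2). Any norm free of $\beta$ satisfies (A3).

In the Gaussian model we take

$$
\|u\|_\beta^2=2u_1^2/\sigma^2+(u_2-2\mu u_1)^2/\sigma^4 .
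$$

Then $\tau(G)=1+\kappa(G)$, where $\kappa$ is the kurtosis, so $\mathcal F_K$ is defined by $\kappa\le\bar\kappa=K-1$. To check (A3), let $\beta_n$ have mean $\mu_n$ and variance $\sigma_n^2$, and let $b_n$ have mean $m_n$ and variance $s_n^2$. The hypothesis gives $(m_n-\mu_n)/\sigma_n\to0$ and $s_n/\sigma_n\to1$, as required.

### 3.2. The smallest honest height

Let $F$ be regular with $\tau(F)<K$. Put $\bar e_\pm=e_\pm/\|e_\pm\|_{\beta(F)}$, with $\bar e_\pm=0$ at an end where $t$ is bounded, and

$$
v_\pm(p)=f(\xi_p)\,\nabla\xi_p'\,\bar e_\pm/r_p .
$$

For $a=(a_-,a_+)\in[0,\infty)^2$, write

$$
av=a_-v_-+a_+v_+,\qquad J(a)=\frac{(a_-+a_+)^2}{K-\tau(F)}.
$$

Finally, define the finite constant

$$
c_K(F)=\inf\Big\{c:\ \sup_a\ e^{-J(a)}\,\mathrm{pr}\{T(\mathbb G+av)>c\}\le\alpha\Big\}. \tag{3.1}
$$

This formula can be read as follows. A distant mass $\lambda/n$ is absent from the sample with probability about $e^{-\lambda}$. It can displace the comparison curve by $-n^{-1/2}av$, and the moment bound allows this when $\lambda$ exceeds $J(a)$.

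For a single bar, $\mathcal I_+=\{p\}$ and $\mathcal I_-=\emptyset$, put

$$
s^2=\operatorname{var}\mathbb G(p),\qquad 
\omega=\{K-\tau(F)\}^{1/2}\max\{v_-(p),v_+(p),0\}/s.
$$

Then (3.1) reduces to

$$
c_K(F)=s\max_{0\le\lambda<\log(1/\alpha)}\big\{\omega\lambda^{1/2}+\Phi^{-1}(1-\alpha e^\lambda)\big\}. \tag{3.2}
$$

Let $\lambda_*$ be a maximizer and $h_*=s\omega\lambda_*^{1/2}$. A negative sign is treated by changing the signs of $v_\pm$. For bounded $g$ with $\int g\,dF=0$, let $F_n^g$ have density $1+n^{-1/2}g$ with respect to $F$.

The following theorem is proved in Appendix A.3.

**Theorem 2.** *Assume (A1)–(A3), take $\mathcal F=\mathcal F_K$ in (2.2), and let $F$ be regular with $\tau(F)<K$.*

*(i) The height $\hat c_n$ is honest for every $n$, and $\hat c_n\to c_K(F)$ in probability under $F$.*

*(ii) If $c_n'$ is any sequence of honest heights and $c<c_K(F)$, then $\liminf_n\mathrm{pr}_F(c_n'>c)>0$.*

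*(iii) Consider a single bar, and let $n^{1/2}\{\mathrm{CC}(p;F_n^g)-b_n\}\to h\ge h_*$. Let $\phi_n$ be any tests of level $\alpha$ for the hypothesis $\{G\in\mathcal F_K:\mathrm{CC}(p;G)\le b_n\}$. Then*

$$
\limsup_n E_{F_n^g}\,\phi_n\le\Phi\big(\{h-c_K(F)\}/s\big).
$$

*The test that rejects when $\widehat{\mathrm{CC}}(p)-n^{-1/2}\hat c_n>b_n$ attains this bound.*

One procedure thus reaches the smallest height at all these laws $F$ at once. Honesty imposes no smoothness on the competing laws $G$, yet only their tails enter (3.1). With $b_n=0$, part (iii) bounds the power of every method of certifying a sign, whether or not it uses the B-plot. If $t$ is bounded, then $v_\pm=0$ and $c_K=c_0$.

### 3.3. Application to the Gaussian model

Here $e_\pm=(0,1)'$, so that

$$
v_\pm(p)=\sigma f(\xi_p)z_p/(2r_p),\qquad K-\tau(F)=\bar\kappa-\kappa(F).
$$

For inward signs, $T(\mathbb G+av)\le T(\mathbb G)$. Hence $c_K=c_0$, and $h_*=0$ for a single bar. Since $\mathcal F_K\subset\mathcal F_\infty$, the height in Theorem 1(iii) cannot be improved, even when a kurtosis bound is known.

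For an outward sign and Gaussian $F$, formula (3.2) applies with $s=1$ and

$$
\omega=|z_p|\varphi(z_p)(\bar\kappa-3)^{1/2}/(2r_p).
$$

Table 1 gives some values.

| $p$ | $\bar\kappa=4$ | $\bar\kappa=6$ | $\bar\kappa=9$ | no bound |
|---|---|---|---|---|
| 24/32 | 1.74 | 1.91 | 2.15 | $\infty$ |
| 28/32 | 1.82 | 2.15 | 2.58 | $\infty$ |
| 31/32 | 1.77 | 2.01 | 2.34 | $\infty$ |

*Table 1. Smallest honest asymptotic height for one outward sign, at Gaussian $F$ and $\alpha=0.05$. For an inward sign, every entry would be 1.645.*

## 4. Statements that do not involve the fitted parameter

### 4.1. Validity of the original acceptance regions

The obstacle in Theorem 1 is the reference to $\beta(F)$, and some useful statements avoid it. Let $F_0(x;\beta)=F_0((x-\beta_1)/\beta_2)$, with $F_0$ continuous and strictly increasing on $\mathbb R$. Put $S=F_0^{-1}\circ F$. Its graph, with the axes exchanged, is the Q-Q curve of $F$.

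Say that $F$ *bends upward* at $x_1<x_2<x_3$ if $S(x_2)$ lies strictly above the chord of $S$ over $[x_1,x_3]$, and *downward* if it lies strictly below. Members of the model have no bends. An upward bend is the local sign of skewness to the right in the convex order of van Zwet (1964).

Let $\tilde\beta$ now be any estimator with $\tilde\beta_2>0$ almost surely. The bars are $n^{1/2}\{p-\hat F_n(\hat x_p)\}/r_p$, where $\hat x_p=\tilde\beta_1+\tilde\beta_2F_0^{-1}(p)$. Let $\ell(p)\le u(p)$ be limits, possibly infinite, that contain all the bars with probability at least $1-\alpha$ under $F_0$. The regions of Ducharme & Ledwina (2022) are of this kind. Flag a bar $+$ if it is above $u(p)$, and $-$ if it is below $\ell(p)$.

The two theorems of this section are proved in Appendix A.4.

**Theorem 3.** *For every $n$ and every continuous $F$, the following holds with probability at least $1-\alpha$. There is a parameter $\beta^*$ such that*

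$$
F(\hat x_p)<F_0(\hat x_p;\beta^*)\ \text{ at every bar flagged }+,\qquad 
F(\hat x_p)>F_0(\hat x_p;\beta^*)\ \text{ at every bar flagged }-.
$$

*On this event, every three bars flagged $(+,-,+)$ mark an upward bend of $F$ at the corresponding points $\hat x_p$, and every three flagged $(-,+,-)$ mark a downward bend.*

No moments are needed, and the triples may be chosen after looking at the plot. The parameter $\beta^*$ is random and unobserved. A single flagged bar therefore carries no information in this sense, while three alternating ones do.

### 4.2. A test that explains each of its rejections

A B-plot may leave its region without showing an alternation. A different fit, on the Q-Q scale, removes this possibility. Take $n\ge3$, plotting positions $m_1<\dots<m_n$ and weights $s_i>0$. Put

$$
R=\min_{a,b}\ \max_i\ |aX_{(i)}+b-m_i|/s_i .
$$

Choose $c\ge0$ with $\mathrm{pr}_{F_0}(R>c)\le\alpha$. Since $R$ is invariant under changes of location and scale, rejecting when $R>c$ is a test of the model at level $\alpha$.

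**Theorem 4.** *Let $F$ be continuous. Almost surely, if $R>c$, there are three order statistics at which the minimizing residuals $(aX_{(i)}+b-m_i)/s_i$ exceed $c$ in absolute value and alternate in sign. Assert an upward bend at these points for the pattern $(+,-,+)$, and a downward bend for $(-,+,-)$. The probability of a false assertion is at most $\alpha$, for every $n$ and every such $F$.*

### 4.3. The wave records data revisited

For 66 wave records, Ducharme & Ledwina (2022, Section 3.5.1) use three one-sided regions, each of level 5%. They find bars flagged $+$ at $p\le3/32$, flagged $-$ between $15/32$ and $21/32$, and flagged $+$ at $31/32$.

The thin left tail is an inward sign. The fat right tail is an outward sign, so by Theorem 1 it cannot be certified as a statement about $\mathrm{CC}(\cdot\,;F)$ without a further assumption. The pattern as a whole is nevertheless $(+,-,+)$. Treating the three regions as fixed in advance, Theorem 3 and Bonferroni's inequality certify an upward bend with confidence at least 85%, whatever the continuous law of the data.

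## 5. Discussion

The reliability of a B-plot depends on what is read from it. Alternations are valid as they stand. Inward signs in the Gaussian model need only the critical value appropriate to the true law, and no moment bound. Outward signs need an assumption about tails that have not been observed, and (3.1) gives its exact asymptotic price.

The calibration (2.2) serves to show that this price is attainable. It involves a supremum over an infinite-dimensional set, and it is uninformative in small samples. In contrast, Theorems 3 and 4 require only a simulation under $F_0$.

Theorems 1(iii) and 2 concern a compact range of $p$, so bars that approach 0 or 1 as $n$ grows are not covered. For several bars, we have proved optimality among regions centred on the B-plot. Optimality among all procedures is proved for one bar and $h\ge h_*$.

## Appendix A. Proofs

### A.1. Preliminary lemmas

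In this subsection (A1) and (A2) hold and $F$ is regular. The symbol $\Rightarrow$ denotes weak convergence, in the supremum norm on $\mathcal I$ for processes. The functional $T$ is Lipschitz in that norm.

**Lemma 1.** *For every $G$ and $x\ge(2/n)^{1/2}$,*

$$
\mathrm{pr}_G\{d(\hat F_n,G)\ge x\}\le2(n+1)^2\exp\{-(n^{1/2}x-\sqrt2)^2\}.
$$

*Proof.* Write $X_i=G^{-1}(U_i)$ with $U_i$ uniform. The preimage of an interval under $G^{-1}$ is an interval, so it suffices to treat uniform data. For a binomial $(n,q)$ variable $B$,

$$
\mathrm{pr}\{|(B/n)^{1/2}-q^{1/2}|\ge y\}\le2e^{-ny^2}
$$

(Okamoto, 1958). Apply this to the at most $(n+1)^2$ intervals with end points in $\{j/n\}$. Any interval lies between two of these, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. This adds at most $(2/n)^{1/2}$ to the deviation. $\square$

**Lemma 2.** *Let $G_n$ be continuous laws with $d(G_n,F)\le2\delta_n$. Put $\epsilon_n=G_n(|t|>M_n)$. Let $G_n^\circ$ be $G_n$ conditioned on $|t|\le M_n$, and $\beta_n^\circ=\beta(G_n^\circ)$.*

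*(a) We have $\epsilon_n=O(\delta_n^2)$, and the first two moments of $t$ under $G_n^\circ$ converge to those under $F$.*

*(b) If $n^{1/2}(\beta_n-\beta_n^\circ)\to w$ and the sample is drawn from $G_n^\circ$, then*

$$
Y_n(p):=\frac{n^{1/2}\{G_n(\xi_p(\beta_n))-\hat F_n(\xi_p(\tilde\beta))\}}{r_p}\ \Rightarrow\ \mathbb G(p)+\frac{f(\xi_p)\nabla\xi_p'w}{r_p}.
$$

Note that $Y_n=\mathcal D_n(G_n)$ when $\beta_n=\beta(G_n)$.

*Proof.* (a) By (A2), for large $y$ the set $\{|t|>y\}$ is a union of at most two intervals. Hence

$$
G_n(|t|>y)\le2F(|t|>y)+16\delta_n^2.
$$

Regularity gives $F(|t|>M_n)=o(1/n)$, so $\epsilon_n=O(\delta_n^2)$. Integrating the last display shows that, for large $L\le M_n$,

$$
\int_{L<|t|\le M_n}|t|^2\,dG_n\le2\int_{|t|>L}|t|^2\,dF+16\delta_n^2M_n^2 .
$$

Since $\delta_nM_n\to0$, the function $|t|^2$ is uniformly integrable under the laws $G_n^\circ$. Also $\sup|G_n-F|\le4\delta_n$ and $\sup|G_n^\circ-G_n|=O(\epsilon_n)$. Therefore, for $U$ uniform,

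$$
t((G_n^\circ)^{-1}(U))\to t(F^{-1}(U))\quad\text{almost surely and in }L^2. \tag{A.1}
$$

This proves (a).

(b) Write $X_i=(G_n^\circ)^{-1}(U_i)$, and let $\mathbb U_n$ be the empirical process of the $U_i$. By (A.1),

$$
W_n:=n^{1/2}(\tilde\beta-\beta_n^\circ)=n^{-1/2}\sum_i\{t(F^{-1}(U_i))-\beta(F)\}+o_P(1).
$$

In particular, $\tilde\beta\in\mathcal B$ with probability tending to one. Next,

$$
r_pY_n(p)=-\mathbb U_n\big(G_n^\circ(\xi_p(\tilde\beta))\big)+n^{1/2}\{G_n(\xi_p(\beta_n))-G_n(\xi_p(\tilde\beta))\}+O(n^{1/2}\epsilon_n).
$$

All remainders below are uniform in $p\in\mathcal I$. By asymptotic equicontinuity, the first term is $-\mathbb U_n(F(\xi_p))+o_P(1)$.

For the second term, let $I$ be the interval between $\xi_p(\beta_n)$ and $\xi_p(\tilde\beta)$. By (A1), it has length $O_P(n^{-1/2})$ and shrinks to $\xi_p$. Thus $F(I)=O_P(n^{-1/2})$, and the definition of $d$ gives

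$$
|G_n(I)-F(I)|\le2\delta_n\{2F(I)^{1/2}+2\delta_n\}=o_P(n^{-1/2}).
$$

So $G_n$ may be replaced by $F$, and the second term is $f(\xi_p)\nabla\xi_p'(w-W_n)+o_P(1)$. Joint convergence of $(\mathbb U_n,W_n)$ completes the proof. $\square$

Take $G_n=F$ in Lemma 2. Regularity gives $n\epsilon_n\to0$ and $n^{1/2}\{\beta(F)-\beta_n^\circ\}\to0$. Hence, under $F$, we have $\mathcal D_n(F)\Rightarrow\mathbb G$ and $\mathrm{pr}(E_n)\to1$. By Lemma 1, $d(\hat F_n,F)<\delta_n/2$ with probability tending to one. With probability tending to one, therefore,

$$
\sup_{G\in\mathcal F:\ d(G,F)\le\delta_n/2}c_n(G)\ \le\ \hat c_n\ \le\ \sup_{G\in\mathcal F:\ d(G,F)\le2\delta_n}c_n(G). \tag{A.2}
$$

**Lemma 3.** *If $c>c_0(F)$, then $\mathrm{pr}\{T(\mathbb G)\ge c\}<\alpha$.*

*Proof.* Each $\psi_p$ jumps at a point near which $f>0$, so $\mathbb G(p)$ is nondegenerate and $c_0(F)>0$. The support of $\mathbb G$ is a linear space of continuous functions. On it, $T$ is continuous, vanishes at 0 and is unbounded above.

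Take $c'\in(c_0(F),c)$. The open set $\{c'<T<c\}$ meets the support, so it has positive probability. Hence $\mathrm{pr}\{T(\mathbb G)\ge c\}<\mathrm{pr}\{T(\mathbb G)>c'\}\le\alpha$. $\square$

**Lemma 4.** *Let $\tau(F)<K$, and let $g$ be bounded with $\int g\,dF=0$. Let $a_\pm\ge0$, with $a_\pm=0$ at an end where $t$ is bounded, and let $\lambda>J(a)$. For large $n$ there are $G_n\in\mathcal F_K$ such that $G_n\ge(1-\lambda/n)F_n^g$ as measures, $d(G_n,F)=O(n^{-1/2})$, and, uniformly in $p\in\mathcal I$,*

$$
n^{1/2}\{\mathrm{CC}(p;G_n)-\mathrm{CC}(p;F)\}\to-r_p^{-1}\int\psi_p\,g\,dF-av(p). \tag{A.3}
$$

*If $a=0$, one may take $G_n=F_n^g$.*

*Proof.* Put $A=a_-+a_+$. If $A=0$, take $G_n=F_n^g$. Otherwise, for each end with $a_\pm>0$, let $H_{n,\pm}$ be uniform on a short interval near $x_\pm$ on which $\|t\|_{\beta(F)}=(1+o(1))An^{1/2}/\lambda$. Set

$$
G_n=\Big(1-\frac\lambda n\Big)F_n^g+\frac{\lambda}{nA}\,(a_-H_{n,-}+a_+H_{n,+}).
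$$

In both cases,

$$
n^{1/2}\{\beta(G_n)-\beta(F)\}\to\int tg\,dF+a_-\bar e_-+a_+\bar e_+,\qquad 
\tau(G_n)\to\tau(F)+A^2/\lambda<K.
$$

Moreover $G_n(x)=F(x)+n^{-1/2}\int_{x_-}^xg\,dF+O(1/n)$, uniformly in $x$. A first-order expansion at $\xi_p$ gives (A.3). Finally, $G_n(I)=\{1+O(n^{-1/2})\}F(I)+O(1/n)$ uniformly over intervals, which gives the bound on $d$. $\square$

### A.2. Proof of Theorem 1 and Remark 1

*Part (i).* By symmetry, consider the sign $\mathrm{CC}(p)>0$ with $p\ge1/2$. Take $0<\epsilon<1-p$ and $G=(1-\epsilon)F+\epsilon N(L,1)$. As $L\to\infty$, the fitted quantile is at least the mean of $G$, which tends to infinity. Thus $G(\xi_p(\beta(G)))>p$ for large $L$, and the sign is false for $G$.

Since $G\ge(1-\epsilon)F$, the rule asserts the sign under $F$ with probability at most $\alpha(1-\epsilon)^{-n}$. Let $\epsilon\to0$.

*An inequality.* Let $G=(1-\epsilon)G^\circ+\epsilon H$ have mean $\mu$ and variance $\sigma^2$. Let $G^\circ$ have mean $\mu^\circ$ and variance $(\sigma^\circ)^2$, and let $H$ have mean $\mu^\circ+L$. Then

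$$
\mu-\mu^\circ=\epsilon L,\qquad \sigma^2\ge(1-\epsilon)\{(\sigma^\circ)^2+\epsilon L^2\}.
$$

Suppose $\zeta:=z^2-\epsilon(1+z^2)>0$. Since $z^2(1-\epsilon)=\zeta+\epsilon$, the Cauchy–Schwarz inequality gives

$$
z^2\sigma^2\ge(\zeta+\epsilon)\{(\sigma^\circ)^2+\epsilon L^2\}\ge(\zeta^{1/2}\sigma^\circ+\epsilon|L|)^2.
$$

Hence, however remote $H$ may be,

$$
|z|\sigma-|\mu-\mu^\circ|\ \ge\ \sigma^\circ\{z^2-\epsilon(1+z^2)\}^{1/2}. \tag{A.4}
$$

*Part (ii).* When $\gamma_n<\alpha$, assert the signs shared by all $G\in\mathcal F_\infty$ with $d(\hat F_n,G)<\delta_n$. Otherwise assert nothing. Lemma 1 bounds the error probability.

For consistency, let $p>1/2$ and $\mathrm{CC}(p;F)<0$; the other case is symmetric. It suffices to show that $\mathrm{CC}(p;G_n)<0$ eventually, whenever $G_n\in\mathcal F_\infty$ and $G_n\to F$ uniformly. Apply (A.4) with $G^\circ$ equal to $G_n$ conditioned on $[-L,L]$. Let $n\to\infty$ and then $L\to\infty$. This yields $\liminf\xi_p(\beta(G_n))\ge\xi_p(\beta(F))$. Therefore

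$$
\liminf G_n(\xi_p(\beta(G_n)))\ge F(\xi_p(\beta(F)))>p.
$$

*Part (iii).* Honesty was shown in Section 2.2. If $c<c_0(F)$, then $\mathrm{pr}\{T(\mathbb G)>c\}>\alpha$, so $c_n(F)\ge c$ eventually. By (A.2), it remains to show that $c_n(G_n)\le c$ eventually, whenever $c>c_0(F)$, $G_n\in\mathcal F_\infty$ and $d(G_n,F)\le2\delta_n$.

Use the notation of Lemma 2. Put $z_*=\min_{\mathcal I}|z_p|>0$. Let $\beta_n$ be the parameter of the normal law with the mean of $G_n^\circ$, and with the variance of $G_n^\circ$ multiplied by $1-\epsilon_n(1+z_*^{-2})$. By (A.4),

$$
\xi_p(\beta(G_n))\le\xi_p(\beta_n)\ \text{ on }\mathcal I_+,\qquad 
\xi_p(\beta(G_n))\ge\xi_p(\beta_n)\ \text{ on }\mathcal I_-.
$$

Since $G_n$ is nondecreasing, $T(\mathcal D_n(G_n))\le T(Y_n)$. Also $n^{1/2}(\beta_n-\beta_n^\circ)=O(n^{1/2}\epsilon_n)\to0$.

Given $\max_i|t(X_i)|\le M_n$, a sample from $G_n$ is a sample from $G_n^\circ$. Lemmas 2 and 3 now give

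$$
\limsup_n\mathrm{pr}_{G_n}\{E_n,\ T(\mathcal D_n(G_n))>c\}\le\mathrm{pr}\{T(\mathbb G)\ge c\}<\alpha .
$$

As $\gamma_n\to0$, it follows that $c_n(G_n)\le c$ eventually. $\square$

*Remark 1.* Put $M=\int x\,dG$ and $Q=\log M-\int\log x\,dG$. The fitted gamma law has mean $M$ and a shape $\nu$ solving $\log\nu-\Gamma'(\nu)/\Gamma(\nu)=Q$. Thus $\nu Q\to1$ as $Q\to\infty$. If $Y$ is standard gamma with shape $\nu\to0$, then $Y^\nu$ converges in law to the uniform. Consequently

$$
\log\xi_p(\beta(G))=\log M+\{\log p+o(1)\}Q\qquad(Q\to\infty).
$$

Let $G=(1-\epsilon)F+\epsilon H$, with $H$ uniform on $[L,2L]$ and $\epsilon<\min(p,1-p)$.

As $L\to0$, $M$ stays bounded and $Q\to\infty$. Hence $\xi_p(\beta(G))\to0$, and $\mathrm{CC}(p;G)>0$ for small $L$.

As $L\to\infty$, we have $\log\xi_p(\beta(G))=\{1+(1-\epsilon)\log p+o(1)\}\log L$. This tends to infinity when $p\ge1/e$, so $\mathrm{CC}(p;G)<0$ for large $L$.

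The argument of part (i) therefore applies to both signs. $\square$

### A.3. Proof of Theorem 2

Write $c_K=c_K(F)$ and $\tau=\tau(F)$. Honesty was shown in Section 2.2.

*Step 1: a strict inequality.* We claim that for $c>c_K$ and every $a$,

$$
e^{-J(a)}\,\mathrm{pr}\{T(\mathbb G+av)\ge c\}<\alpha. \tag{A.5}
$$

For $a=0$ this is Lemma 3, since $c_K\ge c_0$. For $a\ne0$, take $c'\in(c_K,c)$, and take $\theta<1$ so close to 1 that $(1-\theta)\sup_{\mathcal I}|av|<c-c'$. Then

$$
\mathrm{pr}\{T(\mathbb G+av)\ge c\}\le\mathrm{pr}\{T(\mathbb G+\theta av)>c'\}\le\alpha e^{\theta^2J(a)}<\alpha e^{J(a)}.
$$

*Step 2: the upper bound in (i).* Let $c>c_K$. Suppose that, along a subsequence, $G_n\in\mathcal F_K$, $d(G_n,F)\le2\delta_n$ and $c_n(G_n)>c$. In the notation of Lemma 2,

$$
\alpha-\gamma_n<(1-\epsilon_n)^n\,\mathrm{pr}_{G_n^\circ}\{\tilde\beta\in\mathcal B,\ T(\mathcal D_n(G_n))>c\}. \tag{A.6}
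$$

So $n\epsilon_n$ is bounded, and we may assume $n\epsilon_n\to\lambda$.

Put $\beta_n=\beta(G_n)$, and let $H_n$ be the restriction of $G_n$ to $\{|t|>M_n\}$, of mass $\epsilon_n$. Then

$$
(1-\epsilon_n)(\beta_n-\beta_n^\circ)=\int(t-\beta_n)\,dH_n. \tag{A.7}
$$

By the Cauchy–Schwarz inequality, the right side has $\|\cdot\|_{\beta_n}$-norm at most $(\epsilon_nK)^{1/2}$. Since $\beta_n^\circ\to\beta(F)$, assumption (A3) gives $\beta_n\to\beta(F)$.

Lemma 2(a) now shows that $\int\|t-\beta_n\|_{\beta_n}^2dG_n^\circ\to\tau$. As $\tau(G_n)\le K$,

$$
\limsup_n\int\|t-\beta_n\|^2_{\beta_n}\,dH_n\le K-\tau. \tag{A.8}
$$

Split $H_n$ into its parts $H_{n,\pm}$ near the two ends of $\mathcal X$, and put

$$
a_{n,\pm}=n^{1/2}\int\|t-\beta_n\|_{\beta_n}\,dH_{n,\pm}.
$$

By (A.8) and the Cauchy–Schwarz inequality, these are bounded, and along a further subsequence $a_{n,\pm}\to a_\pm$ with $(a_-+a_+)^2\le\lambda(K-\tau)$. That is, $J(a)\le\lambda$.

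By (A2), $(t-\beta_n)/\|t-\beta_n\|_{\beta_n}\to\bar e_\pm$ uniformly on the support of $H_{n,\pm}$. Thus (A.7) gives

$$
n^{1/2}(\beta_n-\beta_n^\circ)\to a_-\bar e_-+a_+\bar e_+ .
$$

By Lemma 2(b), $\mathcal D_n(G_n)\Rightarrow\mathbb G+av$ under $G_n^\circ$. Passing to the limit in (A.6),

$$
\alpha\le e^{-\lambda}\,\mathrm{pr}\{T(\mathbb G+av)\ge c\}\le e^{-J(a)}\,\mathrm{pr}\{T(\mathbb G+av)\ge c\}.
$$

This contradicts (A.5). By (A.2), $\mathrm{pr}_F(\hat c_n\le c)\to1$.

*Step 3: part (ii) and the lower bound in (i).* Let $c<c_K$. By (3.1), there are $a$ and $\lambda>J(a)$ with

$$
\pi:=\mathrm{pr}\{T(\mathbb G+av)>c\}>\alpha e^\lambda .
$$

We may take $a_\pm=0$ at an end where $t$ is bounded. Let $G_n$ be given by Lemma 4 with $g=0$. By (A.3), $\mathcal D_n(G_n)\Rightarrow\mathbb G+av$ when the sample comes from $F$.

Since $G_n\ge(1-\lambda/n)F$, honesty of $c_n'$ implies

$$
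\alpha\ge(1-\lambda/n)^n\big[\mathrm{pr}_F\{T(\mathcal D_n(G_n))>c\}-\mathrm{pr}_F(c_n'>c)\big].
$$

Hence $\liminf\mathrm{pr}_F(c_n'>c)\ge\pi-\alpha e^\lambda>0$, which is (ii).

The same domination gives

$$
\liminf_n\mathrm{pr}_{G_n}\{E_n,\ T(\mathcal D_n(G_n))>c\}\ge e^{-\lambda}\pi>\alpha,
$$

so $c_n(G_n)\ge c$ eventually. As $d(G_n,F)=o(\delta_n)$, (A.2) yields $\mathrm{pr}_F(\hat c_n\ge c)\to1$. This completes (i).

*Step 4: part (iii).* Fix a small $\eta>0$. The function $-\psi_p/r_p$ has mean 0 and variance $s^2$ under $F$. So there is a bounded $g_1$ with

$$
\int g_1\,dF=0,\qquad -r_p^{-1}\int\psi_p\,g_1\,dF=1,\qquad \|g_1\|_{L^2(F)}\le(1+\eta)/s .
$$

Choose $a$ with $J(a)=\lambda_*$ and $av(p)=h_*$. To do so, put all its weight on the end with the larger $v_\pm(p)$, or take $a=0$ if $\omega=0$.

Put $x=h-h_*+\eta>0$ and $g_2=g-xg_1$. Apply Lemma 4 with $g_2$, this $a$, and $\lambda=\lambda_*+\eta$. By (A.3),

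$$
n^{1/2}\{\mathrm{CC}(p;G_n)-\mathrm{CC}(p;F_n^g)\}\to-x-h_*=-h-\eta .
$$

Thus $G_n$ satisfies the hypothesis for large $n$. Since $G_n\ge(1-\lambda/n)F_n^{g_2}$, we obtain $\limsup E_{F_n^{g_2}}\phi_n\le\alpha e^\lambda<1$.

Under $F_n^{g_2}$, the log likelihood ratio of the sample for $F_n^g$ against $F_n^{g_2}$ converges to $N(-\Delta^2/2,\Delta^2)$, where $\Delta=x\|g_1\|_{L^2(F)}$. The Neyman–Pearson lemma (see van der Vaart, 1998, Chapter 15) gives

$$
\limsup_n E_{F_n^g}\,\phi_n\le\Phi\big(\Delta-\Phi^{-1}(1-\alpha e^\lambda)\big).
$$

Let $\eta\to0$. By (3.2), $c_K=h_*+s\,\Phi^{-1}(1-\alpha e^{\lambda_*})$, and the stated bound follows.

The test in (iii) has level $\alpha$, by (2.1). Under $F_n^g$, contiguity gives $\hat c_n\to c_K$ in probability. Le Cam's third lemma and (A.3) with $a=0$ give $\mathcal D_n(F_n^g)(p)\Rightarrow N(0,s^2)$. The test rejects when $\mathcal D_n(F_n^g)(p)+h+o(1)>\hat c_n$, so its power tends to $\Phi(\{h-c_K\}/s)$. $\square$

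### A.4. Proof of Theorems 3 and 4

Write $X_i=F^{-1}(U_i)$ and $Z_i=F_0^{-1}(U_i)$, with $U_i$ independent and uniform. Then $Z=(Z_1,\dots,Z_n)$ is a sample from $F_0$, and $Z_i=S(X_i)$.

*Theorem 3.* Let $\hat U_n$ be the empirical CDF of the $U_i$, and put $\hat y_p=\tilde\beta_1(Z)+\tilde\beta_2(Z)F_0^{-1}(p)$. The bars of $X$ and of $Z$ are, respectively,

$$
n^{1/2}\{p-\hat U_n(F(\hat x_p))\}/r_p\qquad\text{and}\qquad n^{1/2}\{p-\hat U_n(F_0(\hat y_p))\}/r_p .
$$

Define

$$
\beta_2^*=\tilde\beta_2(X)/\tilde\beta_2(Z),\qquad \beta_1^*=\tilde\beta_1(X)-\beta_2^*\tilde\beta_1(Z).
$$

Then $F_0(\hat y_p)=F_0(\hat x_p;\beta^*)$ for all $p$.

With probability at least $1-\alpha$, all the bars of $Z$ lie within their limits. On this event, a bar of $X$ flagged $+$ is strictly larger than the corresponding bar of $Z$. Hence $\hat U_n(F(\hat x_p))<\hat U_n(F_0(\hat y_p))$. Since $\hat U_n$ is nondecreasing, $F(\hat x_p)<F_0(\hat x_p;\beta^*)$. Bars flagged $-$ are treated in the same way.

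Consequently $S$ lies strictly below the line $x\mapsto(x-\beta_1^*)/\beta_2^*$ at points flagged $+$, and strictly above it at points flagged $-$. The assertions about bends follow. $\square$

*Theorem 4.* We use Chebyshev's alternation theorem (Cheney, 1966, Chapter 3). It states that the residuals of a best weighted uniform fit by a line, on at least three distinct abscissae, attain their maximal absolute value at three points with alternating signs, unless they all vanish. The observations are almost surely distinct, so this gives the first claim.

Let $(a',b')$ be the best fit for the sample $Z$. Then $a'>0$. Otherwise $a'Z_{(i)}+b'-m_i$ would be strictly decreasing in $i$, and could neither vanish identically nor change sign twice.

With probability at least $1-\alpha$, we have $|a'Z_{(i)}+b'-m_i|\le cs_i$ for all $i$. On this event, at each of the three selected indices, the difference

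$$
(aX_{(i)}+b)-\{a'S(X_{(i)})+b'\}
$$

has the sign of $aX_{(i)}+b-m_i$. So $S$ lies strictly below the line $x\mapsto(ax+b-b')/a'$ at the points with a positive residual, and strictly above it at those with a negative one. The asserted bend is therefore true. $\square$
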